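# A Conditional Separation of Minsum from Makespan in Scheduling Conflicting Jobs

Claude

*Autonomous unpublished manuscript*

A standard way to minimize the sum of completion times of conflicting jobs is to call a makespan algorithm on subsets of the jobs. The known reductions need that algorithm to perform well against an explicit lower bound, such as the heaviest clique. We show that a good approximation ratio alone does not suffice, unless NP has randomized quasi-polynomial time algorithms.

For every integer $c\ge1$ we construct a hereditary class of vertex-labeled conflict graphs on which the chromatic number, and the preemptive makespan for arbitrary job lengths, can be approximated within the constant factor $O(c)$. Under the above assumption, sum coloring on this class cannot be approximated within $(\log n)^c$. Consequently, no black-box reduction turns a $\rho$-approximation for preemptive makespan on induced subgraphs into an $F(\rho)\cdot\mathrm{polylog}(n)$-approximation for the minsum objective, for any function $F$.

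## 1. INTRODUCTION

### 1.1 The problems

An instance $(G,x)$ consists of a *conflict graph* $G=(V,E)$ on $n$ jobs and a positive integer length $x_v$ for each job. A schedule makes job $v$ active in $x_v$ of the rounds $1,2,\ldots$, so that the active jobs of every round form an independent set. It is *non-preemptive* if the rounds of each job are consecutive. Let $f_v$ be the last round of $v$.

The *makespan* of a schedule is $\max_v f_v$. We write $\mathtt{pMC}(G,x)$ for its minimum over preemptive schedules. The *minsum* objective is $\sum_v w_vf_v$, for given weights $w_v\ge0$. Minimizing it is the sum multicoloring problem, called pSMC in the preemptive case and npSMC in the non-preemptive case. For unit lengths, the optimal makespan is the chromatic number $\chi(G)$, and the minsum problem is *sum coloring* (SC). All our lower bounds hold for unit weights.

Jobs often come with descriptions, such as intervals or sets of resources. Accordingly, a *labeled graph* has a binary string attached to each vertex as part of the input. A class of labeled graphs is *hereditary* if it is closed under deleting vertices.

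### 1.2 Reducing minsum to makespan

Gandhi, Halldórsson, Kortsarz and Shachnai [2008], building on Queyranne and Sviridenko [2002], gave a general reduction between the two objectives. They split the jobs into blocks by means of a linear program and run a makespan algorithm on each block. If the makespan of every block is at most $\rho$ times the length of its heaviest clique, the result is a $2e\rho$-approximation.

They point out that this condition, their property (P3), demands more than an approximation ratio of $\rho$. This raises the question of whether minsum reduces to makespan in the plain sense:

> If the makespan can be approximated within $\rho$ on every subset of the jobs, can the sum of completion times be approximated within $O(\rho)$?

A positive answer would turn every makespan algorithm for a hereditary class into a minsum algorithm, however it was analyzed. For unit lengths the converse holds up to a logarithm: on a hereditary class, a ratio of $\rho$ for SC yields $O(\rho\log n)$ for coloring [Bar-Noy et al. 1998].

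### 1.3 Our Results

We answer the question in the negative, even when polylogarithmic losses are allowed. The hardness statements assume that

$$\mathrm{NP}\not\subseteq\mathrm{BPTIME}\big(2^{\mathrm{polylog}(n)}\big).\tag{$*$}$$

**THEOREM 1.1.** *For every integer $c\ge1$ there is a hereditary class $\mathcal G_c$ of labeled graphs with the following properties, where $\rho=10^4c$.*

(a) *A deterministic polynomial time algorithm finds, for every $G\in\mathcal G_c$ and all lengths $x$, a preemptive schedule of makespan at most $\rho\cdot\mathtt{pMC}(G,x)$. In particular, it colors $G$ with at most $\rho\chi(G)$ colors.*

(b) *Assuming $(*)$, no randomized polynomial time algorithm approximates SC on $\mathcal G_c$ within $(\log n)^c$ for all large $n$.*

The theorem has two consequences that do not involve labels. A *black-box reduction* is a polynomial time algorithm that receives an unlabeled graph $G$ and a number $\rho$. It may submit induced subgraphs of $G$, with lengths of its choice, to an oracle that returns $\rho$-approximate makespan schedules. Its guarantee must hold for every such oracle. It sees all of $G$ and may use the answers in any way.

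**COROLLARY 1.2.** *Assume $(*)$, and fix a constant $c$ and a function $F$. No black-box reduction achieves ratio $F(\rho)(\log n)^c$ for SC with a preemptive oracle. None achieves ratio $(\rho\log n)^c$ with both a preemptive and a non-preemptive oracle.*

**COROLLARY 1.3.** *For every $c$ there is a family of unlabeled instances $(G,x)$, closed under deleting jobs, on which both the preemptive and the non-preemptive makespan have constant factor approximations. Assuming $(*)$, neither pSMC nor npSMC can be approximated on this family within $(\log n)^c$.*

We also observe (in Section 6) that a ratio of $2e\rho$ does follow if the makespan algorithm certifies its answer by an additive lower bound. Thus cliques can be removed from (P3), but the lower bound cannot simply be dropped. Table I summarizes the picture.

| Guarantee of the makespan algorithm | Minsum ratio | Reference |
|---|---|---|
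| $\rho\,\times$ heaviest clique, with the clique LP solvable | $2e\rho$ | [Gandhi et al. 2008] |
| $\rho\,\times$ largest load of a packing constraint | $2e\rho+\epsilon$ | [Lindermayr et al. 2025] |
| $\rho\,\times$ an additive lower bound that it outputs | $2e\rho$ | Theorem 6.1 |
| $\rho\,\times$ preemptive optimum | **no $F(\rho)\,\mathrm{polylog}(n)$, assuming $(*)$** | Corollary 1.2 |

*Table I. What a makespan algorithm yields for the minsum objective.*

The class $\mathcal G_c$ is built for the purpose. Its makespan algorithm reads the labels, and we do not claim that membership can be tested efficiently. We have not optimized the constants.

*Techniques.* From a formula with at most one satisfying assignment we build a graph. If the formula is satisfiable, all but a small set of "bad" jobs can be scheduled very early. If it is not, most jobs finish late. The sum of completion times distinguishes these cases, while the makespan is large in both.

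The difficulty is heredity. Deleting the bad jobs leaves a graph of small makespan, and the makespan algorithm must schedule that graph well. We therefore make *the set of bad jobs an error-correcting encoding of the assignment*. A set of jobs that is spread widely enough and avoids the bad ones reveals the assignment. One that does not avoid them contains enough of them to force a large makespan.

The bad jobs may be only a tiny fraction of such a set. To handle this, we arrange the conflicts at many densities, so that passing to this fraction costs only a constant factor in the makespan.

### 1.4 Related Work

Scheduling in geometrically growing blocks goes back to Hall et al. [1997] and Chakrabarti et al. [1996]. Lindermayr et al. [2025] extended the reduction of Gandhi et al. to packing polytopes, again relative to an explicit lower bound. Other general minsum algorithms call a maximization subroutine, for independent sets [Bar-Noy et al. 1998], $k$-colorable subgraphs [DeHaan and Friggstad 2024] or sets of maximum density [Happach et al. 2022].

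SC is APX-hard on bipartite graphs [Bar-Noy and Kortsarz 1998], so a constant loss between the two objectives is unavoidable. We know of no earlier hereditary class in which coloring has a constant ratio and SC has none.

Several of our ingredients are classical.

- The tests of Section 2 use arithmetization [Babai et al. 1991], the low-degree test of Rubinfeld and Sudan [1996], and curves through query points [Arora et al. 1998].
- The decoder uses the interpolation method of Sudan [1997].
- Graphs of local views originate in [Feige et al. 1996]. Covering such a graph by shifts of one solution is due to Lund and Yannakakis [1994]; see also [Khanna et al. 2000].
- The random edges follow the locally sparse graphs of Erdős [1962], with doubly exponential densities as in [Pyber et al. 1995].

## 2. TESTS AND VIEWS

### 2.1 Parameters

Fix $c$ and let $b=26c$. Let $\varphi$ be a 3CNF formula with *at most one* satisfying assignment, whose variables are indexed by $\{0,1\}^h$. By adding variables that are forced to be 0, we may assume that $h$ exceeds any constant depending on $c$. Inequalities between parameters are asserted for such $h$. Put

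$$H=3h+3,\quad d=2H,\quad r=H^9,\quad \delta=H^{-5},\quad \mu=e^{-\delta r},\quad L=b\lfloor\ln H\rfloor,\quad K=2^L.$$

Let $q$ be the least prime above $H^{b+12}$, let $\mathbb F$ be the field of order $q$, and let $M=q^H$. Then

$$16H^{b/2}<K\le H^b\qquad\text{and}\qquad r/q\le 1/K.\tag{1}$$

### 2.2 Encoding the assignment

Write $Y\in\mathbb F^H$ as $(y_1,y_2,y_3,s_1,s_2,s_3)$ with $y_i\in\mathbb F^h$. A Boolean point $Y$ names the clause "variable $y_i$ has value $s_i$ for some $i$". Add to $\varphi$ the tautology $(y,y,y,0,1,1)$ for every variable $y$. Let $\hat\varphi$ be the multilinear extension of the indicator function of the clauses.

For a function $g$ on $\mathbb F^H$ define
$$\Lambda_jg(Y)=(1-Y_j)\,g(Y^{j\leftarrow0})+Y_j\,g(Y^{j\leftarrow1}),$$
where the superscript replaces coordinate $j$. For a map $\Pi=(g,g_0,\ldots,g_H):\mathbb F^H\to\mathbb F^{H+2}$, the *equations at $Y$* are

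$$\begin{aligned}
&g(Y)=g(y_1,0),\qquad g(Y)=\Lambda_jg(Y)\quad(1\le j\le H),\\
&g_0(Y)=\hat\varphi(Y)\prod_{i=1}^3\big(g(y_i,0)-s_i\big),\\
&g_j(Y)=\Lambda_jg_{j-1}(Y)\quad(1\le j\le H),\qquad g_H(Y)=0.
\end{aligned}$$

They involve the values of $\Pi$ at $2H+4$ points.

**LEMMA 2.1.** *If $\varphi$ is satisfiable, exactly one polynomial map $\Pi^*$ of degree at most $d$ satisfies the equations identically. Its first component $g^*$ is the multilinear extension of the satisfying assignment. If $\varphi$ is unsatisfiable, there is no such map. Every other polynomial map of degree at most $d$ satisfies the equations at no more than half of the points $Y$.*

PROOF. Suppose the equations hold identically. The first line says that $g$ is multilinear and depends only on $y_1$. The third says that the multilinear extension of $g_0$ from $\{0,1\}^H$ is zero. By the second line, $g$ satisfies every clause, and the tautologies make it Boolean on the cube. This determines $g$, and hence all $g_j$.

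Conversely, a satisfying assignment defines a solution of degree at most 2 in each variable. For any other map, some equation is a nonzero polynomial in $Y$ of degree at most $H+3d$. It vanishes on at most a fraction $7H/q\le1/2$ of the points. □

For $P,Q\in\mathbb F^H$, the *difference equation* for a function $g$ at $(P,Q)$ is
$$\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}g(P+iQ)=0.$$
Polynomials of degree at most $d$ always satisfy it. We use the following converse.

**THEOREM 2.2** [Rubinfeld and Sudan 1996]. *Let $q>2d+2$ be prime. If $g:\mathbb F^H\to\mathbb F$ violates the difference equation for at most a fraction $\epsilon\le1/(2(d+2)^2)$ of the pairs $(P,Q)$, then $g$ differs from some polynomial of degree at most $d$ on at most a fraction $2\epsilon$ of the points.*

### 2.3 The tests

A *test* $\theta$ consists of points $Z^j,Y^j,P^j,Q^j\in\mathbb F^H$ and a *forbidden value* $z^j\in\mathbb F$, for each $j=1,\ldots,r$. The set $\Theta$ of all tests has size $N=(M^4q)^r$.

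Given $\theta$, list the points $Z^1,\ldots,Z^r$. Then list, for each $j$, the points involved in the equations at $Y^j$ and in the difference equation at $(P^j,Q^j)$. The list has $t=r(4H+7)$ entries. Let $\gamma_\theta:\mathbb F\to\mathbb F^H$ be the curve of degree less than $t$ that passes through them at parameters $1,\ldots,t$.

Consider a polynomial map $a:\mathbb F\to\mathbb F^{H+2}$ of degree at most $dt$. We say that $a$ *claims* the value $a(\xi)$ at the point $\gamma_\theta(\xi)$. It is a *view* of $\theta$ if, for every $j$, the values that it claims for the list entries satisfy three conditions:

(i) the equations at $Y^j$ hold;

(ii) the difference equation at $(P^j,Q^j)$ holds in every component;

(iii) the first component at $Z^j$ differs from $z^j$.

Two views *agree* if they never claim different values at the same point.

If $\varphi$ is satisfiable, then $\Pi^*\circ\gamma_\theta$ satisfies (i) and (ii). If it also satisfies (iii), we call $\theta$ *good* and call $\Pi^*\circ\gamma_\theta$ its *true* view. All other tests are *bad*. By (1), at most a fraction $1/K$ of the tests are bad when $\varphi$ is satisfiable. When it is not, all tests are bad and no view is true.

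### 2.4 Soundness and decoding

The first lemma says that views which match a common table are almost always true, even if part of the table is erased.

**LEMMA 2.3.** *Let $\pi:\mathbb F^H\to\mathbb F^{H+2}$, and let $D\subseteq\mathbb F^H$ have size at most $\delta M$. Say that a view* fits *if all its claims outside $D$ match $\pi$. At most $\mu N$ tests have a view that fits and is not true.*

PROOF. Choose $\theta$ uniformly. Suppose first that $\pi$ violates the difference equation, in some component, for more than a fraction $H^{-3}$ of the pairs. With probability at least $H^{-3}-(d+2)\delta\ge\delta$, a pair is violated and its $d+2$ points avoid $D$. A test containing such a pair has no fitting view. So $\theta$ has a fitting view with probability at most $(1-\delta)^r\le\mu$.

Otherwise, Theorem 2.2 gives a polynomial map $\Pi$ of degree at most $d$ that equals $\pi$ outside a set $D'\supseteq D$ of density at most $\delta+2(H+2)H^{-3}\le1/20$.

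Fix all of $\theta$ except $Z^1,\ldots,Z^r$. Then $\gamma_\theta$ is a fixed curve plus $\prod_{i=r+1}^t(\xi-i)$ times a uniformly random curve of degree less than $r$. Hence the $q'=q-t$ points $\gamma_\theta(\xi)$ with $\xi\notin\{1,\ldots,t\}$ are uniform and $r$-wise independent. By Markov's inequality for the number of $r$-subsets of them inside $D'$, the probability that at least half lie in $D'$ is at most
$$20^{-r}\binom{q'}{r}\Big/\binom{\lceil q'/2\rceil}{r}\le5^{-r}.$$

Outside this event, a fitting view coincides with $\Pi\circ\gamma_\theta$ at more than $q'/2>dt$ parameters, and therefore equals it. If $\Pi=\Pi^*$, the view is true. If not, Lemma 2.1 shows that $\Pi\circ\gamma_\theta$ satisfies (i) with probability at most $2^{-r}$. Finally, $5^{-r}+2^{-r}\le\mu$. □

Let $S\subseteq\Theta$. A pair $(Z,z)\in\mathbb F^H\times\mathbb F$ is *rare for $S$* if it occurs as some $(Z^j,z^j)$ in fewer than $|S|/(2Mq)$ tests of $S$.

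**LEMMA 2.4.** *If $|S|\ge2\mu N$, then fewer than $\delta Mq$ pairs are rare for $S$.*

PROOF. Fewer than $|S|/2$ tests of $S$ contain a rare pair, so more than $\mu N$ tests contain none. If the rare pairs had density at least $\delta$, at most $(1-\delta)^rN\le\mu N$ tests would avoid them. □

The next lemma is the reason for having forbidden values.

**LEMMA 2.5.** *There is a deterministic algorithm* Decode*, running in time polynomial in $M$ and $|S|$, with the following property. If $|S|\ge2\mu N$ and fewer than $|S|/(2Mq)$ tests of $S$ are bad, then* Decode$(\varphi,S)$ *returns the satisfying assignment.*

PROOF. Some test is good, so $\varphi$ is satisfiable. A test containing a pair $(Z,g^*(Z))$ is bad, so all these pairs are rare.

Let $\ell=\lfloor q/H\rfloor$. Consider polynomials $\Psi(Z,z)$ of degree at most $q-\ell$ in each coordinate of $Z$, and of degree less than $\ell$ in $z$. They form a space of dimension at least
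$$\ell M(1-1/H)^H\ge Mq/(8H)>\delta Mq.$$
By Lemma 2.4, Gaussian elimination finds a nonzero such $\Psi$ vanishing on all rare pairs. Since $g^*$ is multilinear, $\Psi(Z,g^*(Z))$ has degree less than $q$ in each variable. It vanishes on all of $\mathbb F^H$, so it is the zero polynomial.

Substitute $Z_j=T^{q^{j-1}}$, which is injective on polynomials of individual degrees less than $q$. The image of $g^*$ has degree less than $M$ and is a root of a nonzero polynomial in $\mathbb F[T][z]$. All such roots can be listed in deterministic time polynomial in the degrees and in $q$ [Roth and Ruckenstein 2000]. We check each of them against $\varphi$. □

## 3. THE CONFLICT GRAPH

### 3.1 Jobs and classes

There are $K$ *groups*, indexed by $i\in\{0,1\}^L$. A *site* is a pair $u=(i,\theta)$ of a group and a test. It has the views of $\theta$, and is good or bad as $\theta$ is. Let $U$ be the set of all $KN$ sites.

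Encode the pairs $(u,a)$, with $a$ a view of $u$, as distinct nonzero elements $\zeta\in GF(2^\nu)$ by writing out their coefficients. Here $\nu=O(H^{12}\log q)$. Put
$$e(u,a)=(\zeta,\zeta^2,\ldots,\zeta^8)\in\Gamma=GF(2^\nu)^8,\qquad k=|\Gamma|.$$
By the Vandermonde determinant, no nonempty set of at most eight of these vectors sums to zero.

The set of jobs is $V=U\times\Gamma$. Thus
$$n=KNk\qquad\text{and}\qquad\log n\le H^{13}.\tag{2}$$

Jobs $(u,\alpha)$ and $(u',\alpha')$ at different sites are *compatible* if there are agreeing views $a$ of $u$ and $a'$ of $u'$ with
$$\alpha+e(u,a)=\alpha'+e(u',a').\tag{3}$$
These views are unique, by the property of the vectors $e$. The common value in (3) is the *shift* of the pair.

For $\beta\in\Gamma$, the *class* $I_\beta$ consists of the jobs $(u,\beta+e(u,a_u^*))$, where $u$ ranges over the good sites and $a^*_u$ is the true view. The classes partition the jobs at good sites, and any two jobs in a class are compatible. If $\varphi$ is unsatisfiable, all classes are empty.

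**LEMMA 3.1.** *Let $A$ be a set of $\tau$ jobs at distinct sites of one group, and let $A'$ be such a set in another group, where $\tau\ge\max(8\mu N,M^5)$. If at most $\tau^2/M^4$ pairs in $A\times A'$ are incompatible, then some class contains at least $3/4$ of $A$ and at least $3/4$ of $A'$.*

PROOF. Let $v_0\ne v$ in $A$ and $v_0'\ne v'$ in $A'$ be such that all four cross pairs are compatible. Adding the four equations (3) gives eight vectors $e(\cdot,\cdot)$, two at each site, with sum zero. Hence the two vectors at each site are equal, and the four pairs have the same shift.

A random quadruple fails this hypothesis with probability at most $4/M^4+2/\tau\le5/M^4$. Fixing the best $(v_0,v_0')$, we obtain a shift $\beta$ that is shared by all but $5\tau^2/M^4$ pairs of $A\times A'$. Call the other pairs *exceptional*. A job $v=(u,\alpha)$ has at most one view $a_v$ with $\alpha+e(u,a_v)=\beta$. If $(v,v')$ is not exceptional, then $a_v$ and $a_{v'}$ exist and agree.

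At least $\tau/2$ jobs $v'\in A'$ have a view $a_{v'}$. Apply Lemma 2.4 to their tests, which are distinct. Let $D$ be the set of points $Z$ for which all pairs $(Z,z)$ are rare, so $|D|\le\delta M$. At each $Z\notin D$, at least $\tau/(4Mq)$ of these views make a claim. There are $Mq^2$ possible values, so some value $\pi(Z)$ is claimed by at least $\tau/M^3$ of them. Define $\pi$ arbitrarily on $D$.

If $v\in A$ has no view $a_v$, or has one that does not fit $\pi$, then $v$ lies in at least $\tau/M^3$ exceptional pairs. There are at most $5\tau/M\le\tau/8$ such jobs. By Lemma 2.3, at most $\mu N\le\tau/8$ of the others have a view $a_v$ that is not true. The remaining jobs of $A$ lie in $I_\beta$. The same argument applies to $A'$, with the same $\beta$. □

### 3.2 Conflicts at many densities

For $0\le j\le L$, a *block of level $j$* is a set of $2^j$ groups that share their first $L-j$ bits. For $j\ge1$ it is the union of two blocks of level $j-1$. The *level* of two distinct groups, or of two sites in them, is the least level of a block containing both groups.

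Define $\kappa_L=28b$ and $\kappa_j=\kappa_{j+1}+\lceil\kappa_{j+1}/b\rceil$. Put $\sigma_0=1$ and, for $1\le j\le L$,
$$\sigma_j=N/M^{\kappa_j},\qquad\tau_j=\sigma_j/M,\qquad p_j=M^5/\tau_j.$$
Since $\kappa_j+b\le(1+1/b)(\kappa_{j+1}+b)$, we have $\kappa_1\le29bH$. Therefore $M^{\kappa_1+1}\le e^{H^3}$, whereas $\mu=e^{-H^4}$. It follows that the $\sigma_j$ and $\tau_j$ are integers, and that
$$\tau_j\ge\max(8\mu N,M^5),\qquad\sigma_j\ge2Mq\,\sigma_{j-1}\qquad(1\le j\le L).\tag{4}$$

Let $B$ be a random graph on $U$ that contains each pair of level $j$ independently with probability $p_j$. It has no edges inside a group. In the conflict graph $G(\varphi,B)$, two jobs are adjacent if they have the same site, or if they are incompatible and their sites are adjacent in $B$. Every class is an independent set.

We need two properties of $B$. To state the second, call $\lambda:W\to\{1,\ldots,L\}$ a *reach function* on $W\subseteq U$ if each value $j<L$ is taken at most $K\sigma_j$ times. A pair $u,u'\in W$ in different groups is *loose* if its level exceeds $\min(\lambda(u),\lambda(u'))$.

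**(B1)** Let $A$ and $A'$ be sets of $\tau_j$ jobs each, lying in two respective groups of level $j$. If $A\cup A'$ is independent, then some class contains at least $3/4$ of each.

**(B2)** For every nonempty $W$ and every reach function on it, some site of $W$ meets fewer than $32b$ loose edges of $B$.

**LEMMA 3.2.** *With probability $1-o(1)$, the graph $B$ satisfies (B1) and (B2).*

PROOF. For (B1), take sets $A,A'$ at distinct sites for which the conclusion fails. By Lemma 3.1 and (4), they span more than $\tau_j^2/M^4$ incompatible pairs. The probability that $B$ joins none of the corresponding pairs of sites is at most $e^{-M\tau_j}$. There are at most $n^{2\tau_j}$ choices of $A$ and $A'$. By (2), the total probability is $o(1)$.

For (B2), fix $W$ and $\lambda$, and let $n_j$ be the number of sites of reach $j$. Put $\epsilon=1/(4b)$ and
$$\eta_u=\ln\big(|U|/n_{\lambda(u)}\big),\qquad\hat\eta_u=\max(\eta_u,L+1).$$

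Consider a loose pair $u,u'$ with reaches $j\le j'$. Then $j<L$, and the pair is an edge with probability $p\le p_{j+1}$. Let $m=\min(n_j,n_{j'})$, and give the pair the weight $\eta=\ln(|U|/m)$. Since $m\le K\sigma_j$, we have $e^\eta\ge M^{\kappa_j}$. In particular, $\eta\ge\max(\hat\eta_u,\hat\eta_{u'})$.

Moreover, $\kappa_{j+1}\le(1-2\epsilon)\kappa_j$ and $7\le\epsilon\kappa_j$. Using $K\le M$, we get
$$p\le\frac{M^{7+\kappa_{j+1}}}{|U|}\le\frac{e^{(1-\epsilon)\eta}}{|U|}=\frac{e^{-\epsilon\eta}}m.$$
Hence the sum of $pe^{\epsilon\eta}$ over the loose pairs with reaches $j,j'$ is at most $\max(n_j,n_{j'})$. Over all loose pairs it is at most $L|W|$. If $J$ is the total weight of the loose edges, it follows that $\mathbf E[e^{\epsilon J}]\le e^{L|W|}$.

If every site of $W$ meets at least $32b=8/\epsilon$ loose edges, then $\epsilon J\ge4\sum_u\hat\eta_u$. For given sizes $n_j$, there are at most $\prod_j\binom{|U|}{n_j}\le\exp\sum_u(\eta_u+1)$ choices of $W$ and $\lambda$. By Markov's inequality, the probability that one of them violates (B2) is at most
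$$\exp\sum_u\big(\eta_u+1+L-4\hat\eta_u\big)\le\exp\sum_u(-\eta_u-2)=\prod_{j:\,n_j>0}\Big(\frac{n_j}{e^2|U|}\Big)^{n_j}.$$
The sum of $(m/(e^2|U|))^m$ over $1\le m\le|U|$ is at most $1/|U|$. Summing over all nonzero size vectors therefore gives at most $(1+1/|U|)^L-1=o(1)$. □

Label each job $(u,\alpha)$ by the triple $(\varphi,u,\alpha)$, with $\varphi$ written as its table of $2^H$ bits. The class $\mathcal G_c$ consists of all induced subgraphs of the graphs $G(\varphi,B)$, where $\varphi$ is as in Section 2.1 and $B$ satisfies (B1) and (B2).

**LEMMA 3.3.** *Assume (B1). Let $I$ be independent, and let $I^i$ denote its part in group $i$. If groups $i\ne i'$ have level $j$ and $|I^i|,|I^{i'}|\ge\tau_j$, then one class contains all but at most $\tau_j/4$ jobs of each of $I^i$ and $I^{i'}$.*

PROOF. For $\tau_j$-subsets $A\subseteq I^i$ and $A'\subseteq I^{i'}$, property (B1) gives a class. Classes are disjoint, so this class is determined by $A$ alone, and also by $A'$ alone. It is thus the same for all choices. Now choose $A$ and $A'$ to contain as many jobs outside it as possible. □

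## 4. HARDNESS OF SUM COLORING

PROOF OF THEOREM 1.1(b). Let $G=G(\varphi,B)$, where $B$ satisfies (B1) and (B2).

Suppose that $\varphi$ is satisfiable. The classes color the jobs at good sites with $k$ colors. At most $n/K$ jobs remain. They can be colored with $Kk$ further colors, one for each group and each $\alpha\in\Gamma$. The sum of colors is at most
$$nk+(n/K)\cdot Kk=2nk.$$

Suppose that $\varphi$ is unsatisfiable. All classes are empty, so by Lemma 3.3 an independent set has $\tau_L$ or more jobs in at most one group. Its size is thus at most $N+K\tau_L\le2N$. In any coloring, the $m$-th smallest color is at least $m/(2N)$. The sum of colors is at least
$$n^2/(4N)=nKk/4.$$

The ratio of the two bounds is $K/8$. By (1) and (2), it exceeds $2H^{13c}\ge2(\log n)^c$.

We can sample $G$ in time polynomial in $n$, which is quasi-polynomial in $2^h$. By Lemma 3.2, a $(\log n)^c$-approximation therefore decides with bounded error whether $\varphi$ is satisfiable. SAT reduces in randomized polynomial time to satisfiability of 3CNF formulas promised to have at most one satisfying assignment [Valiant and Vazirani 1986]. This contradicts $(*)$. □

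## 5. APPROXIMATING THE MAKESPAN

Let the input be an induced subgraph of $G=G(\varphi,B)$ with arbitrary lengths. Set $x_v=0$ for absent jobs, and let $OPT=\mathtt{pMC}(G,x)$. Zero entries are never stored.

### 5.1 A lower bound

An *owner* is a group or a class. Every job may be owned by its group, and a job at a good site may also be owned by its class. An *ownership* divides each length $x_v$ between the permitted owners of $v$. It is *integral* if each job has a single owner.

Let $X^o_u$ be the total length that owner $o$ receives at site $u$. Let $X^o_i[m]$ be the $m$-th largest of these values over the sites of group $i$. Define

$$\|X\|=\max_{j,C}\ \sum_o\ \max_{i\in C}\ \frac1{\sigma_j}\sum_{m=1}^{\sigma_j}X^o_i[m],\qquad
\langle X\rangle=\max_{j,C}\ \sum_o\ \max_{i\in C}\ X^o_i[\sigma_j],$$

where $0\le j\le L$ and $C$ ranges over the blocks of level $j$. Clearly $\langle X\rangle\le\|X\|$. On nonnegative arrays, $\|\cdot\|$ is monotone, homogeneous and subadditive.

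**LEMMA 5.1.** *Some ownership satisfies $\|X\|\le3\,OPT$.*

PROOF. By subadditivity, it suffices to give each round of an optimal schedule an ownership of norm at most 3. Let $I$ be the set of jobs active in the round. If a class contains more than half of $I^i$, it owns its jobs in $I^i$. All other jobs of $I^i$ are owned by group $i$. Each group thus has at most two owners, and all entries are 0 or 1. This settles level 0.

Let $C$ be a block of level $j\ge1$. Call an owner *large* if it owns at least $\tau_j$ jobs in some group of $C$. If at most one group of $C$ has $\tau_j$ or more active jobs, there are at most two large owners. If several do, Lemma 3.3 applies to each pair of them, since the thresholds increase with the level. They then share a majority class, which is the only large owner.

A large owner contributes at most 1. The others number at most $2K$ and contribute at most $\tau_j/\sigma_j=1/M$ each. The total is at most 3. □

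### 5.2 From an ownership to a schedule

**LEMMA 5.2.** *Given an integral ownership, a preemptive schedule of makespan at most $64b\langle X\rangle$ can be found in polynomial time.*

PROOF. We first place the jobs in $2\langle X\rangle$ rounds, allowing some conflicts. We then split each round into $32b$ rounds without conflicts.

*Allocating rounds to owners.* For $1\le j\le L$, let $\ell^o_{i,j}=X^o_i[\sigma_{j-1}]$, which is nonincreasing in $j$. For a block $C$ of level $j$, let $\ell^o_C=\max_{i\in C}\ell^o_{i,j}$. Since $C$ consists of two blocks of level $j-1$,
$$\sum_o\ell^o_C\le2\langle X\rangle.\tag{5}$$

For each such $C$ we construct ordered lists $T^o_C$ of $\ell^o_C$ rounds from $\{1,\ldots,2\langle X\rangle\}$, disjoint for different owners. At level $L$ this is possible by (5). Let $C'$ of level $j\ge1$ lie in $C$ of level $j+1$. Start $T^o_{C'}$ with the first $\max_{i\in C'}\ell^o_{i,j+1}$ entries of $T^o_C$. These prefixes are disjoint and no longer than required. By (5), we can complete the lists with the earliest rounds not yet used for $C'$.

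For $i$ in a block $C$ of level $j$, let $T^o_{i,j}$ consist of the first $\ell^o_{i,j}$ entries of $T^o_C$. By construction,
$$T^o_{i,L}\subseteq\cdots\subseteq T^o_{i,2}\subseteq T^o_{i,1}.\tag{6}$$

*Placing the jobs.* For each owner $o$, rank the sites of each group $i$ by nonincreasing $X^o_u$. If $u$ has rank $m$, its *reach* for $o$ is the largest $\lambda\le L$ with $\sigma_{\lambda-1}\le m$. Then $X^o_u\le\ell^o_{i,\lambda}$. Process the jobs at $u$ that are owned by $o$ one after another, in the first $X^o_u$ entries of $T^o_{i,\lambda}$.

*Removing conflicts.* Fix a round. By (6) and the disjointness at level 1, all active jobs in a group have the same owner. So each site has at most one active job. Also, for $j<L$, fewer than $\sigma_j$ active sites of a group have reach $j$. The reaches thus form a reach function on the active sites.

Take two active jobs in different groups, whose level $j$ is at most both reaches. Let $C$ be the block of level $j$ containing the two groups. By (6), the round lies in the lists $T^o_C$ of both owners, so the owners are equal. A common owner of jobs in different groups is a class, so these jobs do not conflict.

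Every conflict in the round therefore comes from a loose edge of $B$. By (B2), applied to all subsets of the active sites, the conflict graph of the round is $(32b-1)$-degenerate. Color it greedily with $32b$ colors, and use one round per color.

The numbers of blocks and of owners in use are polynomial in the input size. Each list and each job introduces only a constant number of new breakpoints on the time axis. Hence there are polynomially many intervals on which the active set is constant, and each interval is colored once. □

### 5.3 The algorithm

Lemmas 5.1 and 5.2 would suffice if the classes were known, but finding them means solving $\varphi$. The algorithm either finds them from its input or can do without them.

**Algorithm MAKESPAN**

(i) Let $X$ be the ownership in which every job is owned by its group.

(ii) For each group $i$ and each $1\le j\le L$ with $X^i_i[\sigma_j]>0$, run Decode on the tests of the $\sigma_j$ most heavily loaded sites of group $i$.

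(iii) If some call returns a satisfying assignment, compute the classes of the jobs. Find an ownership of minimum norm, and give each job entirely to an owner that holds at least half of it. Replace $X$ by the result.

(iv) Apply Lemma 5.2 to $X$.

**THEOREM 5.3.** MAKESPAN *runs in polynomial time and returns a schedule of makespan at most $384b\cdot OPT$.*

PROOF. Decode is called only if the input has at least $\sigma_j\ge M$ jobs. Its running time, and the time to compute $\Pi^*$ and the classes, are then polynomial in the input size. Minimizing $\|X\|$ is a linear program of polynomial size, because the average of the $\sigma$ largest entries of a nonnegative vector $(X_u)$ equals
$$\min_{s\ge0}\Big(s+\frac1\sigma\sum_u\max(X_u-s,0)\Big).$$

By Lemma 5.2, it remains to show that $\langle X\rangle\le6\,OPT$. If an assignment was found, the rounding in step (iii) at most doubles each entry, and the bound follows from Lemma 5.1.

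Suppose that none was found. Let $\tilde X$ be the restriction of $X$ to the bad sites. Every ownership gives the jobs at bad sites to their groups. So Lemma 5.1 and monotonicity give $\|\tilde X\|\le3\,OPT$.

By Lemma 2.5 and (4), each set of $\sigma_j$ sites examined in step (ii) contains at least $\sigma_j/(2Mq)\ge\sigma_{j-1}$ bad sites. Hence
$$X^i_i[\sigma_j]\le\tilde X^i_i[\sigma_{j-1}]\qquad\text{for all }i\text{ and all }1\le j\le L.$$
A block $C$ of level $j\ge1$ consists of two blocks of level $j-1$, so
$$\sum_{i\in C}X^i_i[\sigma_j]\le\sum_{i\in C}\tilde X^i_i[\sigma_{j-1}]\le2\|\tilde X\|\le6\,OPT.$$
At level 0, we have $X^i_i[1]\le OPT$ because the jobs at a site form a clique. □

Since $384b=9984c$, this proves Theorem 1.1(a).

## 6. EXTENSIONS

*Non-preemptive makespan.* Suppose that all lengths lie in $[D,2D)$ for an integer $D$. In a non-preemptive schedule, every job is active in some round divisible by $D$. The makespan is therefore at least $D\chi(G)$, and a $\rho$-approximate coloring gives a $2\rho$-approximate non-preemptive schedule.

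For general lengths, run the jobs of length at most $\max_vx_v/n$ one after another, and split the rest into $O(\log n)$ such ranges. Thus the non-preemptive makespan on $\mathcal G_c$ can be approximated within $O(c\log n)$.

*Black-box reductions.* To prove Corollary 1.2, we may take $c$ to be a positive integer. Run the reduction on the graphs of Section 4. Since we built these graphs, we know their labels and can answer the queries ourselves.

For the first claim, use $\mathcal G_{c+1}$ and answer by MAKESPAN. Then $\rho$ is constant, so $F(\rho)(\log n)^c\le(\log n)^{c+1}$ for large $n$. For the second, use $\mathcal G_{2c+1}$ with $\rho=O(\log n)$. Then $(\rho\log n)^c\le(\log n)^{2c+1}$ for large $n$. In both cases the argument of Section 4 contradicts $(*)$. □

*Instances without labels.* To prove Corollary 1.3, write all labels of $G(\varphi,B)$ with the same number $\ell$ of bits, and let $D=2^\ell$. Give job $v$ the length $D+\mathrm{label}(v)$, and erase the labels. The family consists of these instances, for $B$ satisfying (B1) and (B2), and their subinstances.

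The labels can be read from the lengths, which lie in $[D,2D)$. So both makespan problems have ratio at most $2\rho$. If $\varphi$ is satisfiable, the coloring of Section 4 gives a non-preemptive schedule of cost at most $4Dnk$. If not, at most $2N$ jobs are active in any round, and every preemptive schedule costs at least $DnKk/4$. The ratio is $K/16>(\log n)^c$. □

*Certifying algorithms.* Fix either the preemptive or the non-preemptive model. Call a makespan algorithm *$\rho$-certifying* if, for every set $S$ of jobs, it returns a schedule and prices $p_v\ge0$ for $v\in S$ such that:

- the makespan of the schedule is at most $\rho\,p(S)$, where $p(S)=\sum_{v\in S}p_v$;
- for every $T\subseteq S$, the optimal makespan of $T$ is at least $p(T)$.

Property (P3), with a heaviest clique in hand, is the case where $p_v=x_v$ on the clique and $p_v=0$ elsewhere. The next theorem combines the primal-dual ordering of Mastrolilli et al. [2010] with the blocks of Gandhi et al. [2008].

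**THEOREM 6.1.** *A polynomial time $\rho$-certifying algorithm yields a randomized polynomial time algorithm of expected ratio $2e\rho$ for the weighted sum of completion times.*

PROOF. Let $f_v$ be the completion times in an optimal schedule, and let $p$ be the prices for a set $S$. Each $f_v$ is at least the total price of the jobs of $S$ that complete no later than $v$. Hence $\sum_{v\in S}p_vf_v\ge p(S)^2/2$.

Start with $S_n=V$. For $m=n,\ldots,1$, obtain prices $p^m$ for $S_m$, and let $P_m=p^m(S_m)$. Subtract from the current weights on $S_m$ the largest multiple $z_mp^m$ that keeps them nonnegative. Remove a job $v_m$ whose weight is now zero, leaving $S_{m-1}$.

Then $w_{v_l}=\sum_{m\ge l}z_mp^m_{v_l}$. With $f^*_{v_l}=\min_{m\ge l}P_m$, we get
$$\sum_vw_vf^*_v\le\sum_mz_mP_m^2\le2\sum_mz_m\sum_{v\in S_m}p^m_vf_v=2\sum_vw_vf_v.$$

For any $s$, the jobs with $f_v^*\le s$, if there are any, form a set $S_m$ with $P_m\le s$. So we have a schedule for them of makespan at most $\rho s$. Choose $\xi$ uniformly in $[0,1)$, and schedule in order the nonempty sets $\{v:e^{\xi+j-1}<f^*_v\le e^{\xi+j}\}$, $j\in\mathbb Z$. The upper endpoint for $v$ has expectation $(e-1)f^*_v$, and $v$ completes by $\rho e/(e-1)$ times that endpoint. Its expected completion time is at most $e\rho f^*_v$. □

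Assuming $(*)$, the class $\mathcal G_c$ therefore has a constant factor algorithm for preemptive makespan, but no certifying one.

*Open problems.* A $\rho$-approximate coloring is an $O(\rho\sqrt n)$-approximation for unweighted SC, since the optimum is at least $\max(n,\chi^2/2)$. For large constant $\rho$, our conditional lower bound on black-box reductions is $(\log n)^{\Omega(\rho)}$, which leaves a wide gap. It is also open whether Theorem 1.1 holds for a class of unlabeled graphs, or for $\rho$ close to 1.
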